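\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{\bf On standardness: covering the support without the standardness constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A main reason to estimate the standardness constant of a distribution on $\R^d$ is to select a radius for which the balls centred at the sample points cover the support. We ask what happens when the plug-in estimator of the constant is evaluated at the very radius it is meant to select. The resulting radius is the largest distance from a sample point to its $k$-th nearest neighbour. For every standard distribution with a bounded density, we prove that $k=d+1$ gives coverage with probability tending to one, and that $k=d+3$ gives coverage for all large sample sizes almost surely. Neither value can be lowered, for any support with an inside cone condition and any density bounded away from zero and infinity. If the support is connected, the radius is asymptotically the smallest one that covers it. These results need no smoothness. They apply to a class of distributions on which, as we show, the standardness constant cannot be estimated within any fixed factor.
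\end{abstract}

\section{Introduction}

Let $\aleph_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from a distribution $\nu$ with compact support $S\subset\R^d$. A basic tool for recovering $S$ is the Devroye--Wise estimator \cite{DW},
\[
\hat S_n(r)=\bigcup_{i=1}^n \B(X_i,r).
\]
Many of its uses, from boundary estimation to confidence sets for persistence diagrams, require a radius which is small and yet satisfies $S\subset\hat S_n(r)$. The best such radius is the Hausdorff distance $R_n=d_H(\aleph_n,S)$, which cannot be observed.

The usual substitute for $R_n$ relies on standardness. Writing $\omega_d$ for the volume of the unit ball, $\nu$ is called standard when its \emph{standardness constant}
\begin{equation}\label{ups}
\Upsilon(S,\nu)=\liminf_{r\to0}\ \inf_{x\in S}\frac{\nu(\B(x,r))}{\omega_d r^d}
\end{equation}
is positive. By Theorem 3 in \cite{CRC}, if $0<\delta<\Upsilon(S,\nu)$ then the solution $r$ of
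\begin{equation}\label{rule}
n\omega_d r^d\,\delta=2\log n
\end{equation}
gives coverage for all large $n$, almost surely. With this application among their motivations, Cholaquidis, Moreno and Pateiro-L\'opez \cite{CMP} studied the plug-in estimator
\begin{equation}\label{plug}
\hat\Upsilon_n(r)=\min_{j\le n}\frac{\#(\aleph_n\cap\B(X_j,r))}{n\omega_dr^d},
\end{equation}
which goes back to \cite{Fasy}. They obtain its strong consistency at scales $r$ much larger than $R_n$, assuming that the lower limit in \eqref{ups} is a limit (their hypothesis (H1)). They also report a downward bias, and propose a correction.

This suggests a two-step method: estimate $\Upsilon(S,\nu)$ at a large scale, then solve \eqref{rule} to get a small one. Suppose instead that both steps use the same scale, so that we take the first $r$ at which $n\omega_dr^d\,\hat\Upsilon_n(r)$ reaches some level. \emph{How low can that level be if the balls are still to cover $S$?}

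We show that $2\log n$ can be replaced by a constant which depends only on the dimension, and we find the best constant. The level $k+1$ selects the largest $k$-nearest neighbour distance in the sample, denoted by $L_{n,k}$. If $\nu$ is standard and has a bounded density, then
\begin{align*}
k\ge d+1&\quad\Longrightarrow\quad \PP\big(S\subset\hat S_n(L_{n,k})\big)\to1,\\
k\ge d+3&\quad\Longrightarrow\quad S\subset\hat S_n(L_{n,k})\ \text{ for all large $n$, a.s.}
\end{align*}
Both implications are equivalences, for each individual $\nu$, when $S$ satisfies an inside cone condition and the density is also bounded away from zero. After multiplying the radius by $1+1/\log n$, the implications hold without any density, and they extend to lower-dimensional supports. For connected $S$, the radius is asymptotically equivalent to $R_n$.

The two-step method cannot achieve this. Even with $\Upsilon(S,\nu)$ known, the solution of \eqref{rule} may exceed $R_n$ by an arbitrarily large factor. Moreover, we prove that without (H1) the constant cannot be estimated within any fixed factor, even for uniform distributions on connected sets with the cone condition. On that class $R_n$ can be estimated with vanishing relative error, while the constant used to bound it cannot.

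Section \ref{sec:back} fixes the notation and discusses earlier work. The radius and the hypotheses are introduced in Section \ref{sec:rad}. Section \ref{sec:cov} contains the results on coverage, Section \ref{sec:non} the non-estimability theorem, and Section \ref{sec:con} some final comments. The proofs are collected in two appendices.

\section{Background and related work}\label{sec:back}

\subsection{Some notation}

Closed and open balls are written $\B(x,r)$ and $\B^\circ(x,r)$. We use $\mu$ for Lebesgue measure, $\mathcal H^b$ for $b$-dimensional Hausdorff measure and $\triangle$ for the symmetric difference. All the samples $\aleph_n$ come from one i.i.d.\ sequence, and their points are counted with multiplicity. The letters $c$ and $C$ denote positive constants which may change at each appearance. They may depend on $\nu$, $b$ and $k$, but not on $n$.

\subsection{The covering radius and nearest neighbour distances}

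The order of magnitude of $R_n$ is known under general bounds on the mass of balls \cite{CRC,CGLM,RS}. Sharper results use the geometry of the support. Exact first-order asymptotics are given in \cite{RS} for several classes of regular sets. Penrose \cite{Pen} proves strong laws for smooth domains and polytopes, together with limit distributions in the uniform case. See \cite{PY3} for manifolds with boundary, and \cite{Pen26} for the record times of the sequence $(R_n)$.

There is a parallel theory for $L_{n,k}$, for which we refer to Penrose and Yang \cite{PY1,PY2}. These papers and \cite{Pen} are the closest to ours. For smooth domains and convex polytopes, with a density continuous at the boundary, the two strong laws have the same limit, so $L_{n,k}/R_n\to1$ a.s.\ (see Remarks 2.7 and 2.8 in \cite{PY1}). For the uniform distribution on a smooth domain, one can also deduce that $\PP(R_n\le L_{n,d+1})\to1$ by comparing the $\log\log n$ terms in the limit theorems of \cite{Pen} and \cite{PY2}.

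For a general standard distribution there are no limit theorems to compare, and we relate the two variables directly. To our knowledge, the almost sure threshold $d+3$ and the exact order of $\PP(R_n>L_{n,k})$ are new even for the uniform distribution on a ball of dimension $d\ge2$.

\subsection{Data-driven radii}

Methods to select the radius of $\hat S_n(r)$ in detection problems are proposed in \cite{BCJ}. Theorem 2 in \cite{ACC} uses the radius $\beta L_{n,1}$, with $\beta>6^{1/d}$, for smooth supports and continuous densities. In \cite{Fasy}, upper confidence bounds for $R_n$ are obtained by subsampling or from \eqref{plug}, under regularity conditions on the mass of balls.

The idea that isolated sample points carry information on the uncovered region is that of the Good--Turing estimator. In \cite{Mau,CDH} it is used to estimate the mass of that region. Here we need to know when the region is empty.

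\section{A radius which selects itself}\label{sec:rad}

\begin{definition}
For integers $n>k\ge1$, let
\[
L_{n,k}=\inf\big\{r>0:\ n\omega_dr^d\,\hat\Upsilon_n(r)\ge k+1\big\},
\qquad
\hat\eps_{n,k}=\Big(1+\frac1{\log n}\Big)L_{n,k}.
\]
\end{definition}

By \eqref{plug}, $L_{n,k}$ is the maximum over $i\le n$ of the distance from $X_i$ to its $k$-th nearest neighbour among the other observations. Our basic hypothesis, for a number $0<b\le d$, is the following.

\medskip
\noindent(S$_b$)\quad The support $S$ is compact, $\mathcal H^b(S)>0$, and there are $a,\lambda>0$ such that
\[
\nu(\B(x,r))\ge ar^b\qquad\text{for all }x\in S,\ 0<r\le\lambda.
\]

Thus (S$_d$) says that $\nu$ is standard and $\mu(S)>0$. It holds for every standard distribution with a density. For $b<d$, the inequality is the $(a,b)$-standard assumption of topological data analysis \cite{CGLM}. Examples of (S$_b$) include densities bounded away from zero on a compact smooth $b$-dimensional submanifold, and the Cantor measure with $b=\log2/\log3$.

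The lower bounds use a stronger hypothesis, which implies (S$_d$).

\medskip
\noindent(IC)\quad The support $S$ is compact, and $\nu$ has a density $f$ with $0<f_0\le f\le f_1<\infty$ on $S$. There is $h_0>0$ such that, for every $x\in S$,
\[
\{x+u\theta:\ 0\le u\le h_0,\ \theta\in\Theta_x\}\subset S,
\]
where $\Theta_x$ is a cap of the unit sphere whose angular radius is positive and independent of $x$.
\medskip

This inside cone condition holds for convex bodies, for closures of bounded Lipschitz domains, and for compact unions of balls of a common radius. The density need not be continuous anywhere.

\section{Coverage of the support}\label{sec:cov}

Our first result holds simultaneously for all the sample sizes in the block
\[
I_n=\{m\in\mathbb N:\ n\le m\le n+n/\log n\}.
\]

\begin{theorem}\label{th:cover}
Assume {\rm(S$_b$)} and fix $k\ge1$. There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\eta\in(0,1]$,
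\begin{equation}\label{main1}
\PP\big(R_m>(1+\eta)L_{m,k}\ \text{for some }m\in I_n\big)\le C\eta^{-b}(\log n)^{-k}.
\end{equation}
If $b=d$ and $\nu$ has a bounded density, then also
\begin{equation}\label{main2}
\PP\big(R_m>L_{m,k}\ \text{for some }m\in I_n\big)\le C(\log n)^{d-k}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:cover}
Assume {\rm(S$_b$)}. If $k>b$, then $\PP(S\subset\hat S_n(\hat\eps_{n,k}))\to1$. If $k>b+2$, then almost surely $S\subset\hat S_n(\hat\eps_{n,k})$ for all large $n$. When $b=d$ and $\nu$ has a bounded density, both statements hold with $L_{n,k}$ in place of $\hat\eps_{n,k}$.
\end{corollary}

In particular, $k=d+1$ and $k=d+3$ work without knowledge of $a$, $\lambda$ or $b$.

\begin{remark}
The condition $\mathcal H^b(S)>0$ cannot simply be dropped. On the line, put $x_j=2^{-j^2}$ and let $\nu(\{x_j\})$ be proportional to $x_{j-1}$, for $j\ge1$. This distribution is standard. Take $n=n(j)$ with $nx_{j-1}\to\infty$ and $nx_j\to0$. With probability tending to one, the sample consists of $x_1,\dots,x_j$, each repeated more than $k$ times, so that $L_{n,k}=0<R_n$.
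\end{remark}

\subsection{The size of the radius}

The next theorem shows that coverage is not obtained by oversmoothing.

\begin{theorem}\label{th:size}
Assume {\rm(S$_b$)} and fix $k\ge1$. Then $L_{n,k}=O(R_n)$ a.s. Suppose also that the diameters of the connected components of $S$ are bounded away from zero, as happens when $S$ is connected. Then, almost surely, for all large $n$,
\[
L_{n,k}\le\bigg(1+C\Big(\frac{\log\log n}{\log n}\Big)^{1/b}\bigg)R_n.
\]
\end{theorem}

Together with Corollary \ref{cor:cover}, this shows that for every standard distribution whose support is connected and has positive volume, almost surely,
\begin{equation}\label{ratio}
\hat\eps_{n,d+3}\ge R_n\ \text{ for all large }n,\qquad\text{and}\qquad \hat\eps_{n,d+3}/R_n\to1.
\end{equation}

\begin{remark}
For the uniform distribution on a polygon or a disc of area one, $n\pi R_n^2/\log n\to1$ a.s.\ (Theorem 4.1 and Corollary 4.3 in \cite{Pen}). The solution of \eqref{rule} with the exact value $\delta=\Upsilon(S,\nu)$ is therefore asymptotic to $(2/\Upsilon(S,\nu))^{1/2}R_n$. For the triangle, square, hexagon and disc considered in \cite{CMP}, the factor equals $\sqrt{12}$, $\sqrt8$, $\sqrt6$ and $2$. For thin triangles it is arbitrarily large.
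\end{remark}

\subsection{The number of neighbours}

The thresholds in Corollary \ref{cor:cover} are attained by every distribution satisfying (IC).

\begin{theorem}\label{th:sharp}
Assume {\rm(IC)}. For each $k\ge d$ and all large $n$,
\[
\PP(R_n>\hat\eps_{n,k})\ge c(\log n)^{d-k}.
\]
Moreover, almost surely, $R_n>\hat\eps_{n,d+2}$ for infinitely many $n$.
\end{theorem}

Since $L_{n,k}\le\hat\eps_{n,k}$ and both radii are nondecreasing in $k$, the results above combine to answer the question in the Introduction.

\begin{corollary}\label{cor:iff}
Assume {\rm(IC)}, fix $k\ge1$, and let $\hat r_n$ be either $L_{n,k}$ or $\hat\eps_{n,k}$. Then $\PP(S\not\subset\hat S_n(\hat r_n))$ is of exact order $\min\{1,(\log n)^{d-k}\}$, so it tends to zero if and only if $k\ge d+1$. Furthermore,
\[
\PP\big(S\subset\hat S_n(\hat r_n)\text{ for all large }n\big)=
\begin{cases}1&\text{if }k\ge d+3,\\ 0&\text{if }k\le d+2.\end{cases}
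\]
\end{corollary}

\begin{remark}
The two numbers have the following informal explanation. At the relevant radius $r$, a ball is expected to contain about $\log n$ observations. Its chance of being empty changes by a bounded factor when its centre moves by $r/\log n$. To have a sample point that close to the centre costs a factor $(\log n)^{1-d}$, and to allow it $k-1$ neighbours gains a factor $(\log n)^{k-1}$. Points with fewer than $k$ neighbours thus outnumber the uncovered holes by a factor $(\log n)^{k-d}$, wherever in $S$ the holes tend to be. The holes are renewed every $n/\log n$ observations, which makes about $(\log n)^2$ trials up to time $n$. This accounts for the two additional neighbours.
\end{remark}

\section{Non-estimability}\label{sec:non}

None of the results above uses hypothesis (H1) of \cite{CMP}. Without that hypothesis, the standardness constant is out of reach of any estimator.

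\begin{theorem}\label{th:non}
Let $d\ge2$ and $M>1$. There is no sequence of estimators $T_n=T_n(X_1,\dots,X_n)$ such that
\[
\PP\big(\Upsilon(S,\nu)/M\le T_n\le M\,\Upsilon(S,\nu)\big)\to1
\]
for every uniform distribution $\nu$ which has connected support and satisfies {\rm(IC)}.
\end{theorem}

The proof uses the Baire category method of \cite{FM}, which is applied in \cite{CMP} to the problem of deciding standardness. Here all the competing distributions are standard, and each of them satisfies \eqref{ratio} and Corollary \ref{cor:iff}.

\section{Concluding remarks}\label{sec:con}

Standardness can be used to cover the support without being quantified. Just below the radius $L_{n,k}$, the plug-in estimator is of order $1/\log n$, so it says nothing about $\Upsilon(S,\nu)$. Its downward bias, however, comes from the same sparse regions of the sample that determine $R_n$. For the choice of a radius this bias is the useful part of the estimator, and it should be left uncorrected.

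Our guarantees are asymptotic. The radius involves no unknown quantity, but $C$ and $n_0$ in Theorem \ref{th:cover} depend on $\nu$. By Theorem \ref{th:sharp}, the probability of failure decays only as a power of $\log n$ when $k$ is fixed. We have not studied which $k$ is preferable at moderate sample sizes.

\appendix

\section{Proofs of the results in Section \ref{sec:cov}}

Throughout this appendix $n$ is large, and
\[
\ell=\log n,\qquad \rho=(\ell/n)^{1/b},\qquad s=n(1-1/\ell),\qquad s'=n(1+2/\ell).
\]
Let $N(\cdot)$ be a Poisson counting process of unit rate, independent of the sample. Then $\cP=\aleph_{N(s)}$ and $\cP'=\aleph_{N(s')}$ are nested Poisson processes with intensities $s\nu$ and $s'\nu$. The restrictions of the pair $(\cP,\cP')$ to disjoint sets are independent. We write $\cP(E)$ for the number of points of $\cP$ in $E$. On the event
\[
G_n=\{N(s)\le n,\ N(s')\ge n+n/\ell\}
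\]
we have $\cP\subset\aleph_m\subset\cP'$ for all $m\in I_n$. By Chernoff's bound, $\PP(G_n^c)\le2e^{-cn/\ell^2}$.

For every Borel set $E$ and $0\le j\le k$,
\begin{equation}\label{poi}
\PP(\cP(E)\le j)\le C\ell^je^{-s'\nu(E)}+n^{-3}.
\end{equation}
Indeed, if $s\nu(E)\le4\ell$, the left side is at most $C\ell^je^{-s\nu(E)}$, and $(s'-s)\nu(E)\le24$. Otherwise it is at most $C\ell^jn^{-4}$, by monotonicity in $\nu(E)$.

For small $t>0$, let $Z_t$ be a maximal subset of $S$ whose points are at mutual distances greater than $t$. The balls $\B(z,t/2)$, $z\in Z_t$, are disjoint, and the balls $\B(z,t)$ cover $S$. Since $\mathcal H^b(S)>0$, the $b$-dimensional Hausdorff content of $S$ is positive. Hence (S$_b$) gives
\begin{equation}\label{net}
ct^{-b}\le\#Z_t\le Ct^{-b}.
\end{equation}

Almost sure statements are proved along $n_j=\lceil e^{\sqrt j}\rceil$, a type of subsequence familiar from the theory of maximal spacings \cite{Dev}. We have $\log n_j\sim\sqrt j$ and $n_{j+1}/n_j-1\sim1/(2\sqrt j)$, so the blocks $I_{n_j}$ contain all large integers.

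The first lemma is a version of known bounds on the order of $R_n$; compare \cite{CRC,RS}.

\begin{lemma}\label{lem:order}
Assume {\rm(S$_b$)}. There are constants $0<c_0<C_0$, with $a(C_0/2)^b\ge4$, such that with probability $1-O(n^{-2})$ the event $G_n$ occurs, $d_H(\cP',S)\ge2c_0\rho$, and $\cP(\B(x,C_0\rho))\ge k+1$ for all $x\in S$.
\end{lemma}

\begin{proof}
Fix $C_0$ as in the statement. Each ball $\B(z,C_0\rho/2)$ with $z\in Z_{C_0\rho/2}$ has mass at least $4\ell/n$. By \eqref{poi} and \eqref{net}, all these balls contain at least $k+1$ points of $\cP$, except with probability $O(n^{-2})$. Every $\B(x,C_0\rho)$ with $x\in S$ contains one of them.

By \eqref{net}, if $c_0$ is small there are at least $8n/\ell$ disjoint balls of radius $2c_0\rho$ centred in $S$. At least $4n/\ell$ of them have mass at most $\ell/(4n)$. Each of those misses $\cP'$ with probability at least $n^{-1/2}$, independently. The probability that none does is at most $\exp(-4n^{1/2}/\ell)$.
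\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cover}]
We prove the two bounds together. Put $t=c_0\eta\rho/2$. For \eqref{main1}, let $h=0$. For \eqref{main2}, take $\eta=1/\ell$ and $h=2t$. In both cases the bound to be proved is $C/\kappa$, where $\kappa=\eta^b\ell^k$. No constant below depends on $\eta$.

Let $Z=Z_t$ and $J=[c_0\rho,C_0\rho]$. For $z\in Z$, let $D_z\in[0,\infty]$ be the distance from $z$ to $\cP$, and let $\Lambda$ be the sum over $z\in Z$ of the laws of $D_z$. For $w\in Z$ and $u\in J$, define
\[
E_w(u)=\big\{\cP(\B(w,t/2))\ge1,\ \ \cP'(\B^\circ(w,u+h))\le k\big\}.
\]
Events of this kind also appear in the proof of Proposition 3.2 in \cite{PY1}. Looking at the balls centred at a point of $\cP\cap\B(w,t/2)$, we see that
\begin{equation}\label{witness}
\text{on }G_n\cap E_w(u),\qquad L_{m,k}\ge u+h-t/2\quad\text{for all }m\in I_n.
\end{equation}

\emph{Step 1: the expected number of events $E_w(u)$.} Let $v=\nu(\B^\circ(w,u))$, $v'=\nu(\B^\circ(w,u+h))$ and $q=s\nu(\B(w,t/2))$. By (S$_b$), we have $s'v'\ge c\ell$ and $q\ge c\eta^b\ell$. Also $s'(v'-v)\le C$. This is trivial if $h=0$, and in the other case the bounded density gives $s'(v'-v)\le Cn\rho^{d-1}t\le C$.

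Given that $\B^\circ(w,u+h)$ contains exactly $k$ points of $\cP'$, one of them chosen at random belongs to $\cP$ and lies in $\B(w,t/2)$ with probability $q/(s'v')$. Therefore
\[
\PP(E_w(u))\ge\frac{q\,(s'v')^{k-1}}{k!}\,e^{-s'v'}\ge c\kappa e^{-s'v}.
\]
By \eqref{poi} with $j=0$, $\PP(D_w\ge u)\le Ce^{-s'v}+n^{-3}$. By \eqref{net}, $\kappa\,\#Z\le Cn\ell^{k-1}$. Summing over $w$, we get
\begin{equation}\label{step1}
\sum_{w\in Z}\PP(E_w(u))\ge c\kappa\,\Lambda([u,\infty])-1.
\end{equation}

\emph{Step 2: the probability that none occurs.} For $z\in Z$, let $F_z(u)$ be the event that no $E_w(u)$ with $\|w-z\|>3C_0\rho$ occurs. Partition $\R^d$ into a grid of cubes of diameter $c_0\rho/2$. If $w,w'\in Z$ are in the same cube, then $\B(w',t/2)\subset\B^\circ(w,u)$. The balls $\B(w',t/2)$ are disjoint, so at most $k$ of the events $E_w(u)$ indexed by one cube can occur together. Hence the union of any subfamily of these events has probability at least $1/k$ times the sum of their probabilities.

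Colour the cubes with a bounded number $\chi$ of colours, so that distinct cubes of the same colour are more than $4C_0\rho$ apart. As $u+h\le2C_0\rho$, the families of events indexed by the cubes of one colour are independent. Choosing the colour with the largest sum of probabilities, we obtain
\[
\PP(F_z(u))\le\exp\bigg(-\frac1{k\chi}\sum_{w:\,\|w-z\|>3C_0\rho}\PP(E_w(u))\bigg).
\]
The omitted indices lie in a bounded number of cubes, and each cube contributes at most $k$ to the sum in \eqref{step1}. Thus
\begin{equation}\label{step2}
\PP(F_z(u))\le C\exp\big(-c\kappa\,\Lambda([u,\infty])\big),\qquad z\in Z,\ u\in J.
\end{equation}

\emph{Step 3: conclusion.} Suppose that the event of Lemma \ref{lem:order} occurs, and that the event in \eqref{main1} or \eqref{main2} occurs for some $m\in I_n$. Then $R_m\ge2c_0\rho$. Since $R_m\le d_H(\cP,S)\le\max_zD_z+t$, there is $z\in Z$ with $D_z\ge R_m-t$, and necessarily $D_z\in J$.

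In the case of \eqref{main1}, $R_m-L_{m,k}>\eta R_m/(1+\eta)\ge2t$. In the case of \eqref{main2}, $L_{m,k}<R_m$. Either way, $L_{m,k}<D_z+h-t$. By \eqref{witness}, $F_z(D_z)$ occurs.

The variable $D_z\I_{\{D_z\in J\}}$ depends only on the points in $\B(z,C_0\rho)$. The events $F_z(u)$, $u\in J$, depend only on the points outside that ball. By independence and \eqref{step2},
\[
\sum_{z\in Z}\PP\big(D_z\in J,\ F_z(D_z)\big)\le C\int e^{-c\kappa\Lambda([u,\infty])}\,\Lambda(du).
\]
Every finite measure on $[0,\infty]$ satisfies $\Lambda(\{u:\Lambda([u,\infty])\le y\})\le y$ for all $y\ge0$. The last integral is therefore at most $\int_0^\infty c\kappa e^{-c\kappa y}y\,dy=1/(c\kappa)$. Finally, the exceptional probability $O(n^{-2})$ of Lemma \ref{lem:order} is at most $C/\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
Apply \eqref{main1} with $\eta=1/(2\log n)$, which is smaller than $1/\log m$ for $m\in I_n$. The probability that $R_m>\hat\eps_{m,k}$ for some $m\in I_n$ is at most $C\ell^{b-k}$. This tends to zero if $k>b$. For $n=n_j$ it is $O(j^{(b-k)/2})$, which is summable if $k>b+2$, and the Borel--Cantelli lemma applies. For a bounded density, use \eqref{main2} in the same way.
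\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
By Lemma \ref{lem:order} and the Borel--Cantelli lemma, almost surely $R_n\ge2c_0\rho$ and $L_{n,k}\le C_0\rho$ for all large $n$. This proves the first claim.

For the second, let $\gamma=k+3+d/b$ and define $t$ by $s'a(t/2)^b=\gamma\log\ell$. Thus $t/\rho$ is of exact order $(\log\ell/\ell)^{1/b}$. The function
\[
\Phi(u)=\sum_{z\in Z_t}e^{-s'\nu(\B(z,u))}
\]
is nonincreasing and right-continuous, and $\Phi(C_0\rho)\le Cn^{-3}$. So $u_0=\min\{u\ge0:\Phi(u)\le1\}$ exists and is at most $C_0\rho$.

Let $z\in Z_t$ and $0\le u\le C_0\rho$. For large $n$, the component of $S$ containing $z$ has a point $y$ with $\|y-z\|=u+t$. Then $\B(y,t/2)\subset\B(z,u+2t)\setminus\B(z,u)$, and the choice of $t$ gives
\begin{equation}\label{growth}
\Phi(u+2t)\le\ell^{-\gamma}\Phi(u).
\end{equation}

In particular $\Phi(u_0+2t)\le\ell^{-\gamma}$. By \eqref{poi}, all the balls $\B(z,u_0+2t)$, $z\in Z_t$, contain at least $k+1$ points of $\cP$, except with probability $O(\ell^{-3})$. If they do and $G_n$ occurs, then $L_{m,k}\le u_0+3t$ for all $m\in I_n$.

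Next we bound $R_m$ from below by $u_0-3t$, and we may suppose that $u_0\ge3t$. By \eqref{growth}, $\Phi(u_0-3t)\ge\ell^\gamma\Phi(u_0-t)>\ell^\gamma$. Each ball $\B(z,u_0-3t)$, $z\in Z_t$, meets at most $C(\rho/t)^d\le C\ell^{d/b}$ of the others. These balls can therefore be divided into at most $C\ell^{d/b}$ families of disjoint balls. In one family, the probabilities of missing $\cP'$ add up to at least $c\ell^{\gamma-d/b}\ge c\ell^3$. So some ball misses $\cP'$, except with probability at most $e^{-c\ell^3}$. If one does and $G_n$ occurs, then $R_m\ge u_0-3t$ for all $m\in I_n$.

Hence $L_{m,k}\le R_m+6t$ for all $m\in I_n$, except with probability $O(\ell^{-3})$. This is summable along $(n_j)$. The Borel--Cantelli lemma and the bound $R_m\ge2c_0\rho$ from Lemma \ref{lem:order} finish the proof.
\end{proof}

The cone condition enters only through the next lemma. For smooth domains, a related one-sided estimate is Lemma 2.2(ii) in \cite{PY2}.

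\begin{lemma}\label{lem:cone}
Assume {\rm(IC)}. For all $x,y\in S$ and $0<r\le h_0/2$,
\[
\nu\big(\B(x,r)\triangle\B(y,r)\big)\ge cr^{d-1}\min\{\|x-y\|,r\}.
\]
\end{lemma}

\begin{proof}
Write $y=x+\tau e$ with $\tau>0$ and $\|e\|=1$. If $\tau>3r/2$, the symmetric difference contains $\B(x,r/2)$, which has mass at least $cr^d$. Suppose then that $\tau\le3r/2$.

Fix $\beta\in(0,1/4)$ so small that, for all $\xi\in[0,3/4]$, the band $\{\theta:|\langle\theta,e\rangle-\xi|<\beta\}$ of the unit sphere has at most half the surface measure of $\Theta_x$. (For $d=1$ the band is empty.) Take $\xi=\tau/(2r)$. For $\theta\in\Theta_x$ outside the band,
\[
\big|\,\|x+r\theta-y\|^2-r^2\big|=2r\tau\,|\langle\theta,e\rangle-\xi|\ge2r\tau\beta,
\]
and so $\big|\,\|x+r\theta-y\|-r\big|\ge\beta\tau/2$. If $\|x+r\theta-y\|>r$, then $x+u\theta\in\B(x,r)\setminus\B(y,r)$ for $r-\beta\tau/2<u<r$. Otherwise $x+u\theta\in\B(y,r)\setminus\B(x,r)$ for $r<u<r+\beta\tau/2$. In both cases $r/2\le u\le h_0$, so these points lie in $S$. Integrating $f\ge f_0$ in polar coordinates gives the bound $cr^{d-1}\tau$.
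\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Here $b=d$ and $k\ge d$. Put $t=\rho/\ell$, so that $n\rho^{d-1}t=1$ and $nt^d=\ell^{1-d}$.

\emph{Step 1: choice of a radius.} The function $u\mapsto t^{-d}\int e^{-n\nu(\B(x,u))}\nu(dx)$ is continuous. It is at least $t^{-d}n^{-1/2}$ at $u=c_1\rho$, where $f_1\omega_dc_1^d=1/2$, and at most $t^{-d}n^{-4}$ at $u=C_0\rho$. Fix $\eps\in(0,1)$, to be chosen in Step 2. For large $n$ there is $r\in[c_1\rho,C_0\rho]$ such that, with $B_x=\B(x,r)$ and $p_x=e^{-n\nu(B_x)}$,
\[
H:=t^{-d}\int p_x\,\nu(dx)=\eps\,\ell^{d-k}.
\]
For $x\in S$ we have $c\ell\le n\nu(B_x)\le C\ell$, with constants independent of $\eps$.

We claim that, for every Borel set $E$ and every $x\in\R^d$,
\begin{equation}\label{kernel}
\int_{\B(x,8C_0\rho)}\exp\Big(-\frac n4\,\nu(E\triangle B_y)\Big)\,\nu(dy)\le Ct^d.
\end{equation}
Let $y^*$ minimize the continuous function $y\mapsto\nu(E\triangle B_y)$ on $S$. By the triangle inequality and Lemma \ref{lem:cone},
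\[
2n\nu(E\triangle B_y)\ge n\nu(B_y\triangle B_{y^*})\ge c\min\{\|y-y^*\|/t,\ \ell\},\qquad y\in S.
\]
As $f$ is bounded, the integral is at most $Ct^d+C\rho^dn^{-c}\le Ct^d$. This proves \eqref{kernel}.

Let $A_x$ be the event that $\B(x,(1+1/\ell)r)$ contains no point of $\cP'$. As $f$ is bounded, $cp_x\le\PP(A_x)\le p_x$. Let $W$ be the number of points $y\in\cP'$ for which $B_y$ contains fewer than $k$ points of $\cP$ other than $y$. Put
\[
V=t^{-d}\int\I_{A_x}\,\nu(dx),\qquad Y=V\,\I_{\{W=0\}}.
\]
Then $cH\le\E V\le H$. On $G_n$, the condition $W=0$ implies $L_{n,k}\le r$, and $V>0$ implies $R_n>(1+1/\ell)r$. Thus
\begin{equation}\label{fail}
G_n\cap\{Y>0\}\subset\{R_n>\hat\eps_{n,k}\}.
\end{equation}

\emph{Step 2: the first moment.} The Mecke formula \cite[Theorem 4.1]{LP} states that $\E\sum_{y\in\Pi}g(y,\Pi\setminus\{y\})=\int\E g(y,\Pi)\,\pi(dy)$, for $g\ge0$ and a Poisson process $\Pi$ with finite diffuse intensity $\pi$. We apply it to the points of $\cP'$ marked with their arrival times. It gives
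\[
\E W=s'\int\PP(\cP(B_y)<k)\,\nu(dy)\le Cn\ell^{k-1}t^dH=C\eps,
\]
with $C$ independent of $\eps$. Fix $\eps$ so that $\E W\le1/2$. No point of $\cP'$ lies in $B_x$ when $A_x$ occurs, so the same formula gives
\[
\E(W\I_{A_x})\le s'\int_{\|y-x\|>r}\PP\big(A_x,\ \cP(B_y)<k\big)\,\nu(dy).
\]
For $\|y-x\|>3r$ the two events are independent, and this range contributes at most $\PP(A_x)\E W$. For $r<\|y-x\|\le3r$ we use the identity
\begin{equation}\label{union}
2\nu(E\cup F)=\nu(E)+\nu(F)+\nu(E\triangle F).
\end{equation}
Together with Lemma \ref{lem:cone}, it bounds the integrand by
\[
\PP\big(\cP(B_x\cup B_y)<k\big)\le C\ell^{k-1}e^{-n\nu(B_x\cup B_y)}\le C\ell^{k-1}n^{-c}(p_x+p_y).
\]
Every ball of radius $3r$ has mass at most $C\ell/n$. Integrating in $x$, we obtain $\E(VW)\le\frac12\E V+C\ell^kn^{-c}H$. Consequently,
\begin{equation}\label{first}
\E Y\ge\E V-\E(VW)\ge cH.
\end{equation}

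\emph{Step 3: the second moments.} We now indicate the sample size by an index, using the same sample and the same process $N(\cdot)$ for all sizes. We claim that, for all large $m\le n$,
\begin{equation}\label{second}
\E(V_mV_n)\le CH_mH_n+C(H_m+H_n)\,n^{-c(1-m/n)}.
\end{equation}
The left side is the integral of $t_m^{-d}t_n^{-d}\,\PP(A_x^m\cap A_y^n)$ with respect to $\nu(dx)\nu(dy)$. On $A_x^m\cap A_y^n$, the ball $B_x^m$ misses $\aleph_{N(m)}$ and the ball $B_y^n$ misses $\aleph_{N(n)}$. Hence
\begin{equation}\label{pair}
\PP(A_x^m\cap A_y^n)\le\exp\big(-m\nu(B_x^m\cup B_y^n)-(n-m)\nu(B_y^n)\big)\le p_x^m\,(p_y^n)^{1-m/n}.
\end{equation}
If $n>m\ell_n$, the last expression is at most $Cp_x^mp_y^n$, and \eqref{second} follows.

Suppose that $n\le m\ell_n$. For $\|x-y\|>4C_0\rho_m$ the events $A_x^m$ and $A_y^n$ are independent, and these pairs contribute at most $H_mH_n$. It remains to consider the pairs with $\|x-y\|\le4C_0\rho_m$.

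If $n>2m$, then $(p_y^n)^{1-m/n}\le n^{-c}$. By \eqref{pair}, the remaining pairs contribute at most
\[
CH_m\,n^{-c}\rho_m^d\,t_n^{-d}\le CH_m\,n^{-c}\ell_n^{d+1},
\]
which gives \eqref{second} after decreasing $c$.

If $n\le2m$, then \eqref{union} shows that the middle expression in \eqref{pair} equals
\[
\sqrt{p_x^mp_y^n}\,\exp\Big(-\frac m2\,\nu(B_x^m\triangle B_y^n)-\frac{n-m}2\,\nu(B_y^n)\Big),
\]
which is at most
\[
(p_x^m+p_y^n)\exp\Big(-\frac n4\,\nu(B_x^m\triangle B_y^n)\Big)\,n^{-c(1-m/n)}.
\]
Note that $\rho_m\le2\rho_n$. We integrate the term with $p_x^m$ first in $y$, using \eqref{kernel} for size $n$. We integrate the term with $p_y^n$ first in $x$, using \eqref{kernel} for size $m$. This completes the proof of \eqref{second}.

\emph{Step 4: conclusion.} Taking $m=n$ in \eqref{second} gives $\E Y_n^2\le CH_n$, because $H_n\le1$. By \eqref{first} and the Cauchy--Schwarz inequality, $\PP(Y_n>0)\ge cH_n$. The first assertion follows from \eqref{fail} and the bound on $\PP(G_n^c)$.

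Now let $k=d+2$, so that $H_{n_j}\sim\eps/j$. For a large fixed $j_0$, put
\[
U_q=\sum_{j=j_0}^qY_{n_j},\qquad \sigma_q=\sum_{j=j_0}^qH_{n_j}.
\]
Then $\sigma_q\to\infty$, and $\E U_q\ge c\sigma_q$ by \eqref{first}. For $j_0\le i\le j$,
\[
(1-n_i/n_j)\log n_j\ge c\min\{j-i,\sqrt j\}.
\]
The numbers $\exp(-c\min\{j-i,\sqrt j\})$, $i\le j$, have uniformly bounded sums over $i$ for fixed $j$, and over $j$ for fixed $i$. So \eqref{second} yields $\E U_q^2\le C\sigma_q^2+C\sigma_q$.

By the Paley--Zygmund inequality, $\PP(U_q\ge\E U_q/2)$ is bounded away from zero as $q\to\infty$. Hence $\sum_jY_{n_j}=\infty$ with positive probability. Each term is finite, and almost surely $G_n$ occurs for all large $n$. By \eqref{fail}, the event $\{R_n>\hat\eps_{n,d+2}\text{ infinitely often}\}$ has positive probability. This event is invariant under finite permutations of $X_1,X_2,\dots$, so its probability is one by the Hewitt--Savage law.
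\end{proof}

\section{Proof of the result in Section \ref{sec:non}}

\begin{proof}[Proof of Theorem \ref{th:non}]
We attach small spikes with rounded tips to the unit ball. Fix $\alpha\in(0,1/2)$. As $d\ge2$, we can choose unit vectors $e_j$ and numbers $h_j\in(0,1)$, with $h_j\to0$, such that the balls $\B(e_j,5h_j)$ are disjoint. Let $y_j=(1+h_j)e_j$, and let $Q_j$ be the convex hull of $\B(0,\alpha)\cup\B(y_j,\alpha h_j)$, that is,
\[
Q_j=\bigcup_{0\le\tau\le1}\B\big((1-\tau)y_j,\ \alpha(\tau+(1-\tau)h_j)\big).
\]
If the ball with parameter $\tau$ is not contained in $\B(0,1)$, then $(1-\alpha)\tau<(1+\alpha)h_j$, and so $\tau<3h_j$. Therefore $Q_j\setminus\B(0,1)$ lies in $\B(e_j,5h_j)$, and within distance $4\alpha h_j$ of the line $\R e_j$.

For $\xi\in\{0,1\}^{\mathbb N}$, let $\nu_\xi$ be the uniform distribution on
\[
S_\xi=\B(0,1)\cup\bigcup_{j:\,\xi_j=1}Q_j.
\]
This set is compact, because $h_j\to0$. It is a union of convex sets which contain $\B(0,\alpha)$ and are contained in $\B(0,3)$. Hence it is connected, and $\nu_\xi$ satisfies (IC).

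If $\xi$ has finitely many ones, then $S_\xi$ is a union of balls with radii bounded away from zero. In this case
\[
\Upsilon(S_\xi,\nu_\xi)\ge\frac1{2\mu(S_\xi)}\ge\frac1{2\cdot3^d\omega_d}=:\upsilon.
\]
If $\xi_j=1$, then $\B(y_j,h_j/2)\subset\B(e_j,5h_j)\setminus\B(0,1)$. The intersection of this ball with $S_\xi$ thus lies in a cylinder of length $h_j$ and radius $4\alpha h_j$. When $\xi$ has infinitely many ones, \eqref{ups} gives $\Upsilon(S_\xi,\nu_\xi)\le C_d\,\alpha^{d-1}$, with $C_d$ depending only on $d$. Choose $\alpha$ so that this bound is less than $\upsilon/M^2$.

Suppose that estimators $T_n$ as in the statement exist, and put $g_n(\xi)=\PP_{\nu_\xi}(T_n\ge\upsilon/M)$. Then $g_n$ converges pointwise to the indicator of the set of sequences with finitely many ones. Since $\sum_j\mu(\B(e_j,5h_j))<\infty$, the map $\xi\mapsto\nu_\xi$ is continuous from the product topology to total variation. So each $g_n$ is continuous.

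By Baire's theorem, a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. But the sequences with finitely many ones are dense in $\{0,1\}^{\mathbb N}$, and so are the others. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACC} C.~Aaron, A.~Cholaquidis and A.~Cuevas. Detection of low dimensionality and data denoising via set estimation techniques. \emph{Electron. J. Stat.}, 11:4596--4628, 2017.

\bibitem{BCJ} A.~Ba\'illo, A.~Cuevas and A.~Justel. Set estimation and nonparametric detection. \emph{Canad. J. Statist.}, 28:765--782, 2000.

\bibitem{CDH} S.~Chatterjee, P.~Diaconis and S.~Holmes. Estimating the size of a set using cascading exclusion. arXiv:2508.05901, 2025.

\bibitem{CGLM} F.~Chazal, M.~Glisse, C.~Labru\`ere and B.~Michel. Convergence rates for persistence diagram estimation in topological data analysis. \emph{J. Mach. Learn. Res.}, 16:3603--3635, 2015.

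\bibitem{CMP} A.~Cholaquidis, L.~Moreno and B.~Pateiro-L\'opez. On standardness: estimation of the standardness constant and decidability aspects. arXiv:2306.16295, 2023.

\bibitem{CRC} A.~Cuevas and A.~Rodr\'iguez-Casal. On boundary estimation. \emph{Adv. in Appl. Probab.}, 36:340--354, 2004.

\bibitem{Dev} L.~Devroye. Laws of the iterated logarithm for order statistics of uniform spacings. \emph{Ann. Probab.}, 9:860--867, 1981.

\bibitem{DW} L.~Devroye and G.~L. Wise. Detection of abnormal behavior via nonparametric estimation of the support. \emph{SIAM J. Appl. Math.}, 38:480--488, 1980.

\bibitem{Fasy} B.~T. Fasy, F.~Lecci, A.~Rinaldo, L.~Wasserman, S.~Balakrishnan and A.~Singh. Confidence sets for persistence diagrams. \emph{Ann. Statist.}, 42:2301--2339, 2014.

\bibitem{FM} R.~Fraiman and J.~Meloche. Counting bumps. \emph{Ann. Inst. Statist. Math.}, 51:541--569, 1999.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

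\bibitem{Mau} A.~Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

\bibitem{Pen} M.~D. Penrose. Random Euclidean coverage from within. arXiv:2101.06306, 2021.

\bibitem{Pen26} M.~D. Penrose. Record times for coverage thresholds and maximal spacings. arXiv:2608.19104, 2026.

\bibitem{PY1} M.~D. Penrose and X.~Yang. Largest nearest-neighbour link and connectivity threshold in a polytopal random sample. arXiv:2301.02506, 2023.

\bibitem{PY2} M.~D. Penrose and X.~Yang. Fluctuations of the connectivity threshold and largest nearest-neighbour link. arXiv:2406.00647, 2024.

\bibitem{PY3} M.~D. Penrose and X.~Yang. Random coverage of a manifold with boundary. arXiv:2509.19278, 2025.

\bibitem{RS} A.~Reznikov and E.~B. Saff. The covering radius of randomly distributed points on a manifold. arXiv:1504.03029, 2015.

\end{thebibliography}

\end{document}
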